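# Tight Limits on the Expressive Power of Hybrid Blocks via Long Function Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid block remembers its context in two places: the bounded states of its recurrent layers and the KV cache of its full-attention layer. Eitan, Yehudai and Maron showed that blocks with top-$\kappa$ cache access need capacity $\Omega(\sqrt n)$ to compose $m\ge2$ functions on $n$ points. They introduced multi-hop retrieval to overcome this bound and left its tightness open. We determine how far the cache can replace recurrent memory as $m$ grows. First, even with fully adaptive cache access, the optimal capacity is $\Theta(\min\{m,n\}\log n)$ for $m\le n^{O(1)}$. Second, every fixed retrieval depth $r$ requires capacity $\Omega(\sqrt{mn})$ for $r<m\le n$, so the $\sqrt n$ bound is not tight for any unbounded $m$. Third, for long compositions in a permutation group $G$, we find exactly how many recurrent states are needed when cache reads are sublinear: $[G:H]$ before attention and $|[H,H]|$ after it, for some subgroup $H$. Finally, already at polynomial lengths, multi-hop blocks with small read budgets save fewer than $3n$ of the $n\log n$ bits used by recurrence alone.

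## 1 Introduction

Hybrid language models combine a few full-attention layers with many recurrent layers. A recurrent layer compresses the context into a state of fixed size. An attention layer keeps an entry for every token, but each new token reads only a little from this cache. Recent designs let the efficient layers read the cache as well, in the hope that a few well-chosen reads can do the work of a large state.

Eitan, Yehudai and Maron [1] study this idea on *function composition*. The input lists $m$ functions on $n$ points, followed by a query. They prove that a block with top-$\kappa$ cache access needs capacity $\Omega(\sqrt n)$ for every $m\ge2$. Their Multi-hop Retrieval Attention (MuRA) block solves the task for fixed $m$ with $m$ hops and logarithmic capacity, while $m-1$ hops require capacity $\Omega(n^{1/m})$. These lower bounds do not grow with $m$, and they are far below the $n\log n$ bits with which a recurrent layer can simply store the composition. This leads us to ask: *how much recurrent memory can access to a KV cache replace?*

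We first allow the layers after attention to read the cache adaptively, with new queries of their choice. Two strategies are then available: store the composition, or follow the query through all $m$ tables. We prove that no combination improves on the better of the two by more than a constant factor. In particular, a constant-width version of the MuRA construction is optimal for all $m\le n$.

We next consider blocks with too few hops to follow the query. For any fixed retrieval depth, we raise the lower bound from the square root of the domain size to the square root of the sequence length, as long as $m\le n$.

For longer compositions we obtain an exact answer. Attention adds up contributions from different positions, so it can track a commutative part of the computation. We show that on permutations this is all it can contribute, and we identify the best way to share the rest between the recurrent layers.

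Our contributions are:

- **Optimal capacity.** For $2\le m\le n^{O(1)}$, the least capacity of a block with one cache is $\Theta(\min\{m,n\}\log n)$ (Theorem 2.6).
- **A stronger bound for limited retrieval depth.** With $r<m$ hops, the capacity is $\Omega(\min\{n/r,\sqrt{mn/r}\})$, even with recurrent layers on both sides of attention (Theorem 3.1).
- **An exact memory law.** For every permutation group, we determine all achievable pairs of pre-attention and post-attention state counts on long compositions. For $S_n$ with $3\mid n$, their least product is $n!/3^{n/3}$ (Theorem 4.1).
- **Sharp memory at polynomial length.** A multi-hop block with read size at most $m/(72n^4)$ needs $n\log n-3n$ bits of recurrent memory (Theorem 4.2).

As in [1], the results concern a single block that is correct on every input. For constant $m$, including $m=2$, we do not settle whether the exponent $1/2$ is tight.

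## 2 Hybrid Blocks: Resources and Optimal Capacity

We first define a class of blocks that contains those of [1], and separate their capacity into memory and reads. We then determine the optimal capacity within this class.

### 2.1 Hybrid Block Components and Resources

Logarithms are base two, $[n]=\{1,\dots,n\}$, and $n\ge2$. Products of functions denote composition.

**Definition 2.1.** An input to *$m$-function composition* consists of the tables $f_i(1),\dots,f_i(n)$ of functions $f_1,\dots,f_m:[n]\to[n]$, in this order, followed by a query $x\in[n]$. Its length is $N=mn+1$. The required output at position $N$ is $f_1\cdots f_m(x)$.

A block of width $d$ embeds each token together with its position. It then applies $L_{\rm pre}$ recurrent layers, with arbitrary transition and output maps, to obtain representations $\mathbf z_t$. Each of $h$ heads projects $\mathbf z_t$ to a query, key and value of dimension $d/h$. We call $(t,\mathbf q_t,\mathbf k_t,\mathbf v_t)$ the *record* of position $t$ in that head.

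Arithmetic follows [1]. Scalars are $p$-bit fixed-point numbers. The unnormalized attention weights $\omega(\mathbf q,\mathbf k)$ and the weighted values are rounded, and their sums are exact. We assume $p\ge\log N$. For smaller $p$, our lower bounds hold with $p$ replaced by $\lceil\log N\rceil$.

**Definition 2.2.** A *read* specifies a head and a vector $\mathbf q$, and has one of two types.

- A *soft read* returns the sums of $\omega(\mathbf q,\mathbf k_t)\mathbf v_t$ and of $\omega(\mathbf q,\mathbf k_t)$ over all positions so far.
- A *hard read* also specifies a nonempty set $T$ of these positions. It returns the record of the $t\in T$ of largest weight, with ties going to the later position.

**Definition 2.3.** In a *shared-cache block*, the attention layer is followed by $L_{\rm post}$ recurrent layers. At each position $t$, the block makes at most $\ell h$ reads. Each read may depend on $\mathbf z_t$, the previous joint post-attention state, and the earlier read results at this position. The new joint state and the output are arbitrary functions of these data.

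This definition lets later layers attend to the whole cache with new queries, as in cross-layer attention [2]. The architectures of [1] are more restricted.

**Definition 2.4.** An *$r$-hop block* with widths $\kappa_1,\dots,\kappa_r\ge0$ is a shared-cache block whose reads in each head are as follows. Position $t$ makes one soft read with $\mathbf q_t$, and is initially the only position reached. In hop $i$, every position $s$ reached before that hop extends its list of best predecessors under $\mathbf q_s$ to length $\min\{\kappa_i,s-1\}$, if the list is shorter. Each new entry takes one hard read and counts as reached.

Top-$\kappa$ access blocks have $r=1$ and $\ell=\kappa+1$. *Conventional* blocks are the case $\kappa=0$. MuRA blocks are $r$-hop blocks whose post-attention layers have no state.

**Definition 2.5.** Let $a$ be the largest number of joint pre-attention states that occur at any one of the table boundaries $n,2n,\dots,mn$. Define $b$ likewise for the post-attention layers. The *memory*, *read size* and *capacity* of the block are
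$$M=\log(ab),\qquad R=pd\ell,\qquad C=pd(L_{\rm pre}+L_{\rm post}+\ell).$$
Thus $C\ge M+R$. When the tables are restricted to a group, states are counted on those inputs only.

**Remark.** The capacities in [1] omit $L_{\rm pre}$, but these layers must be counted. Otherwise one can use $mn$ layers of constant width, each storing one table entry. Ordered from $f_m$ to $f_1$, they evaluate the query as it passes up the stack. The arguments of [1] need the states of all pre-attention layers to be transmitted, and we quote their bounds with this correction.

### 2.2 The Optimal Capacity for Function Composition

**Theorem 2.6.** *Let $m\ge2$. Every shared-cache block that computes $m$-function composition, even on permutations only, satisfies*
$$3M+\frac{24\,nR}{m}\ \ge\ n\log n-4n .$$
*Conversely, a conventional block solves the task with $M\le n\log n$ and $C=O(n\log N)$, and an $m$-hop block solves it with $M=0$ and $C=O(m\log N)$. For $m\le n^{O(1)}$, the optimal capacity is therefore*
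$$\Theta(\min\{m,n\}\log n).$$

The full proof is in Appendix B.1.

*Proof sketch.* We fix the pre-attention state at every table boundary, so that each table alone determines its cache entries. We give the odd tables to one player and the even tables to another. From a popular post-attention state, they simulate the block on all $n$ queries using $O(nR)$ bits. This yields a large rectangle of inputs on which the composition often equals one permutation. Interleaved products in $S_n$ are too spread out for this to happen, unless the stated inequality holds. ∎

For $n\le m\le n^{O(1)}$, this replaces the $\Omega(\sqrt n)$ bound for top-$\kappa$ access blocks by the tight bound $\Theta(n\log n)$.

## 3 Function Composition with Limited Retrieval Depth

When $m\le n$, the optimal block of Theorem 2.6 uses $m$ hops. With fewer hops, memory and reads obey a multiplicative trade-off.

**Theorem 3.1.** *Let $1\le r<m$. Every $r$-hop block that computes $m$-function composition satisfies*
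$$M+1>\frac{n}{2^{14}\,r}\qquad\text{or}\qquad (M+1)R\ge\frac{mn}{2^{20}\,r}.$$
*In particular, $C=\Omega\big(\min\{n/r,\sqrt{mn/r}\}\big)$.*

The full proof is in Appendix B.2.

*Proof sketch.* We divide the domain into $w=\Theta(M+1)$ tracks and the tables into about $m/r$ gadgets. On each track, a gadget follows $r$ pointers and adds the bit found there to a running parity. An adversary answers the hops one at a time, steering the pointers away from the entries that the reads have exposed. If $wR\ll mn/r$, most pointers survive. The $w$ parities then take $2^{\Omega(w)}$ values on inputs with identical read results, which is more than the post-attention state can distinguish. ∎

**Remark.** For fixed $r$ and $r<m\le n$, the bound is $\Omega(\sqrt N)$. For example, composing $\sqrt n$ functions requires capacity $\Omega(n^{3/4})$. Using Theorem 2.6 when $r>\sqrt n$, we also get $C=\Omega(\sqrt n)$ for all $r<m$, with an absolute constant. The multi-hop bound in [1] is $\Omega(n^{1/(r+1)})$ and does not allow post-attention recurrence.

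## 4 The Recurrent Memory Saved by Attention

Theorem 2.6 determines the memory of a block with small read size up to a constant factor. We now remove that factor.

### 4.1 An Exact Law for Permutation Groups

Write $H'=[H,H]$ for the commutator subgroup of $H$.

**Theorem 4.1.** *For every group $G\le S_n$ there is a constant $K_G$ such that the following hold for $m$-function composition with tables in $G$.*

1. *If a shared-cache block solves the task and $m\ge K_GR$, then some subgroup $H\le G$ satisfies*
$$a\ge[G:H]\qquad\text{and}\qquad b\ge|H'|.$$
2. *For every $H\le G$ and $m\ge2$, a conventional block with $L_{\rm pre}=L_{\rm post}=1$ solves the task with $a\le[G:H]$, $b\le|H'|$ and $R=O_G(\log m)$.*

The full proof is in Appendix B.3.

*Proof sketch.* In the construction, the first recurrent layer tracks the coset of $H$ containing the running product. This leaves a product of elements of $H$. Uniform attention counts those elements, which determines their product modulo $H'$. The second recurrent layer tracks the remaining factor in $H'$.

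For the lower bound, tables that the pre-attention layers cannot distinguish generate a subgroup $H$ of order at least $|G|/a$. On every large rectangle, interleaved products in $H$ cover a whole coset of $H'$. Only the post-attention state can tell the elements of that coset apart. ∎

Among families of blocks with $R=o(m)$, the least value of $ab$ for large $m$ is therefore exactly
$$\frac{|G|}{\max_{H\le G}|H/H'|}.$$
Recurrence alone needs $|G|$ states. Kovács and Praeger [3] proved that $|H/H'|\le3^{n/3}$ for every $H\le S_n$. Disjoint 3-cycles attain equality when $3\mid n$, so the minimum for $S_n$ is then $n!/3^{n/3}$. Conventional blocks attain every optimal pair, so neither multi-hop nor adaptive retrieval saves a single further state.

**Table 1.** All optimal pairs of state counts for long compositions in $S_5$. Recurrence alone needs 120 states.

| Subgroup $H$ | $S_5$ | $S_4$ | $C_5\rtimes C_4$ | $S_3\times S_2$ | dihedral of order 8 | $C_6$ |
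|---|---|---|---|---|---|---|
| States before attention | 1 | 5 | 6 | 10 | 15 | 20 |
| States after attention | 60 | 12 | 5 | 3 | 2 | 1 |

### 4.2 Sharp Memory Bounds at Polynomial Length

Our constant $K_G$ is exponential in $|G|$. For multi-hop blocks, a different argument gives nearly the same bound on $M$ at polynomial length.

**Theorem 4.2.** *Suppose an $r$-hop block, for any $r$, computes $m$-function composition with tables in $G\le S_n$. If $m\ge72n^4R$, then*
$$M\ge\log|G|-n .$$
*In particular, for unrestricted functions, $M\ge n\log n-3n$.*

The full proof is in Appendix B.4.

*Proof sketch.* After fixing the hard reads, we consider the set of pairs consisting of a partial attention sum and a partial composition. At some table this set barely grows, so it is almost invariant under short words in the differences of the available permutations. If each letter of such a word has total exponent zero, the word leaves the attention sum unchanged. We prove that for every nonempty $B\subseteq S_n$, words of this kind over $BB^{-1}$ with length at most $2n^3$ represent at least $|B|/2^{n-1}$ permutations. The post-attention state must distinguish most of them. ∎

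## 5 Related Work

**Expressivity of hybrid models.** The closest work is [1], whose lower bounds use number-on-the-forehead pointer jumping [4]. For one attention layer without recurrence, Peng et al. [5] prove an $\Omega(n\log n)$ bound for two functions. Ye et al. [6], building on Chen et al. [7], treat several full-attention layers, on a different composition task and with much smaller exponents. Other lower bounds concern state-space models alone [8] or hybrids with windowed attention [9]. Merrill et al. [10] show that hybrids can combine state tracking with recall. Liu et al. [11] use algebraic decompositions to simulate automata with transformers, and Zhang and Li [12] observe trained models tracking group quotients. To our knowledge, exact state counts in the presence of full attention were not previously known.

**Communication complexity and groups.** Raymond, Tesson and Thérien [13] showed that products in nonabelian groups need linear communication. Gowers and Viola [14] proved mixing results for interleaved products. Lemma A.2 adapts the representation-theoretic approach of Derksen and Viola [15] to groups with small representations. Theorem 3.1 combines a pointer-chasing adversary [16] with density restoration [17], which Mao et al. [18] applied to pointer chasing. Testing many queries against one short message also appears in [4]. The construction in Theorem 4.1 is the classical coset decomposition of Krasner and Kaloujnine [19]. Lemma B.1 uses stabilizer chains for sets, as in [20], and is a version of the known bound $|H/H'|\le2^{n-1}$ for sets and short words.

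## 6 Conclusion

We measured how much recurrent memory one KV cache can replace. Up to constant factors, a block must pay either for storing the composition or for following the query through every table. With sublinear reads on long permutation products, the cache replaces exactly an abelian quotient of a subgroup. The optimal capacity at fixed retrieval depth remains open for $m\ll n$, as does the extension to several caches.

## A Additional Preliminaries

**Size of a read.** A soft read returns $d/h+1$ sums of at most $2p$ bits each. A hard read returns at most $p+3pd/h$ bits. Each read thus returns at most $4pd/h$ bits, and all reads at one position return at most $4R$ bits. In the lower bounds, reads are always those of position $N$, and $\tau$ denotes a joint post-attention state at position $N-1$.

**Boxes.** A *box* is a product $A_1\times\dots\times A_m$ of sets of tables.

**Lemma A.1.** *Given nonempty sets $\mathcal F_1,\dots,\mathcal F_m$ of allowed tables, there are $A_i\subseteq\mathcal F_i$ with $|A_i|\ge|\mathcal F_i|/a$ such that, on $\prod_iA_i$, the records in table $i$ depend only on $f_i$, and $\mathbf z_N$ depends only on $x$.*

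*Proof.* Choose the sets in order. Once the pre-attention state entering table $i$ is fixed, let $A_i$ be a largest class of tables that lead to the same state at position $in$. ∎

We use three facts about such a box.

**(P1)** For a fixed query, prescribing the result of a hard read gives a sub-box. Indeed, one position must carry the prescribed record and no other position of $T$ may outrank it. Each of these conditions involves at most one table. The same holds for a sequence of hard reads, each determined by the results of the earlier ones.

**(P2)** Fix some tables and divide the others between two players. They can evaluate a read by each announcing its result on their own positions. Hence, for any fixed $\tau$ and $x$, they can compute with $8R$ bits the output that the block would give from state $\tau$. The inputs with a given transcript form a rectangle.

**(P3)** Consider an $r$-hop block and a set $X$ of queries. On a set of table tuples where all read results for $X$ are constant, the vector of outputs on $X$ depends only on $\tau$. It therefore takes at most $b$ values.

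**Interleaved products.** Let $\mathrm{cl}(G)$ be the number of conjugacy classes of a finite group $G$. For $y,z\in G^k$, write $y\bullet z=y_1z_1\cdots y_kz_k$.

**Lemma A.2.** *Let $Y,Z\subseteq G^k$ have densities $\mu_Y,\mu_Z>0$, and put $\mu=\mu_Y\mu_Z$. Let $\nu$ be the distribution of $y\bullet z$ for uniform $(y,z)\in Y\times Z$.*

1. *We have $\sum_g\nu(g)^2\le\mu^{-1/k}\,\mathrm{cl}(G)/|G|$.*
2. *If $\mu>|G|^24^{-k}$, the support of $\nu$ contains a coset of $G'$.*

*Proof.* Let $\rho$ be an irreducible unitary representation with dimension $D$ and character $\chi$. Put $\hat\nu(\rho)=\mathbb E\,\rho(y\bullet z)$, and use the Hilbert–Schmidt norm. Convexity, followed by extending the average from $Z$ to $G^k$, gives
$$\|\hat\nu(\rho)\|^2\le\mu_Z^{-1}\,\mathbb E_{y,y'\in Y}\,\mathbb E_{z\in G^k}\,\chi\big((y'\bullet z)^{-1}(y\bullet z)\big).$$
By Schur's lemma, $\mathbb E_{g\in G}\,\rho(g^{-1}sg)=(\chi(s)/D)I$. Averaging over $z_1,\dots,z_k$ in turn, the right side becomes
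$$\mu_Z^{-1}D^{1-k}\,\mathbb E_{y,y'}\prod_i\chi\big((y_i')^{-1}y_i\big)=\mu_Z^{-1}D^{1-k}\,\big\|\mathbb E_y\,\rho(y_1)\otimes\dots\otimes\rho(y_k)\big\|^2 .$$
The tensor product is an irreducible representation of $G^k$ of dimension $D^k$. Plancherel's identity on $G^k$ bounds the last squared norm by $D^{-k}/\mu_Y$. Thus
$$\|\hat\nu(\rho)\|^2\le D^{1-2k}/\mu.\tag{1}$$

Also $\|\hat\nu(\rho)\|^2\le D$. Since $\min\{1,\gamma\}\le\gamma^{1/k}$ for $\gamma\ge0$, we get $D\|\hat\nu(\rho)\|^2\le\mu^{-1/k}$. There are $\mathrm{cl}(G)$ irreducible representations, so Plancherel's identity proves part 1.

For part 2, use the inversion formula $\nu(g)=|G|^{-1}\sum_\rho D\,\mathrm{tr}(\hat\nu(\rho)\rho(g)^{-1})$. The terms with $D=1$ sum to the mean of $\nu$ on $gG'$, which is at least $1/|G|$ for some coset. By (1), the other terms have total absolute value at most
$$|G|^{-1}\sum_{\rho:\,D\ge2}D^{2-k}\mu^{-1/2}\le2^{-k}\mu^{-1/2}<1/|G|.\qquad∎$$

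**Density restoration.** The *deficiency* of a nonempty subset $A$ of a finite set $\mathcal F$ is $\log(|\mathcal F|/|A|)$. A set $A\subseteq[u]^\Omega$ is *spread outside $J\subseteq\Omega$* if a uniform $F\in A$ satisfies
$$\Pr[F|_I=v]\le(2^{1/4}/u)^{|I|}$$
for all $I\subseteq\Omega\setminus J$ and all $v$. The next lemma is standard [17].

**Lemma A.3.** *Every $A\subseteq[u]^\Omega$ of deficiency $\Delta$ has a nonempty subset that is spread outside some $J$ with $|J|\le4\Delta$.*

*Proof.* Choose a maximal $J$ for which some assignment has probability at least $(2^{1/4}/u)^{|J|}$, and condition on that assignment. Maximality gives spreadness. The assignment has probability at most $2^\Delta u^{-|J|}$, so $|J|\le4\Delta$. ∎

## B Theorem proofs

### B.1 Proof of Theorem 2.6

**Lower bound.** Apply Lemma A.1 with $\mathcal F_i=S_n$. Put $k=\lfloor m/2\rfloor\ge m/3$, and fix the last table if $m$ is odd. The remaining box has density at least $a^{-2k}$ in $S_n^{2k}$. Some state $\tau$ occurs on at least a $1/b$ fraction of it.

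Give the odd tables to one player and the even tables to the other. Apply (P2) with this $\tau$ to all $n$ queries. This divides the box into at most $2^{8nR}$ rectangles.

Rectangles of relative size less than $2^{-8nR}/(2b)$ cover less than a $1/(2b)$ fraction of the box. Hence some rectangle has relative size at least $2^{-8nR}/(2b)$ and has state $\tau$ on at least a $1/(2b)$ fraction of its inputs. All those inputs have the same composition, because the block is correct on them. Lemma A.2(1) gives
$$\frac1{(2b)^2}\le\frac{\mathrm{cl}(S_n)}{n!}\,a^2\,2^{8nR/k}\,(2b)^{1/k}.$$
Thus $3M+3+24nR/m\ge\log(n!/\mathrm{cl}(S_n))$. The claim follows from $n!\ge(n/e)^n$ and $\mathrm{cl}(S_n)\le2^{n-1}$.

**Storing the composition.** One recurrent layer of width $O(n)$ holds $\Pi_{i-1}=f_1\cdots f_{i-1}$. While reading table $i$, it builds the entries $\Pi_i(j)=\Pi_{i-1}(f_i(j))$. At the boundary it keeps only $\Pi_i$, and at the query it outputs $\Pi_m(x)$.

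**Following the query.** We use the construction of [1], with absolute positions in place of one-hot table indices. Regard the query as belonging to table $m+1$. Embed a token with value $v$ at position $t$ in table $i$ as
$$(1,\ t,\ t^2,\ \theta,\ \theta^2,\ v\cdot\mathbb 1[i=1]),\qquad\theta=(i-2)n+v .$$
Linear projections give predecessor $s$ the score $-(s-\theta)^2$. For $i\ge2$, position $\theta$ holds $f_{i-1}(v)$ and wins by a margin of at least 1. Precision $O(\log N)$ preserves this winner after scaling and exponentiation.

After $m$ top-1 hops, the query reaches the entry of the first table that holds the answer. A stateless layer outputs its value. Here $d=O(1)$ and $\ell=m+1$, so $C=O(m\log N)$. ∎

### B.2 Proof of Theorem 3.1

Assume $M+1\le n/(2^{14}r)$, and put
$$k=\Big\lfloor\frac m{r+1}\Big\rfloor,\qquad w=\lceil64(M+1)\rceil,\qquad u=\Big\lfloor\frac n{2w}\Big\rfloor .$$
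Then $k\ge m/(4r)$, $w\le65(M+1)$, $u\ge64$, $wu\ge n/4$ and $rM\le wu/4096$. It suffices to prove $R>ku/512$, since this gives $(M+1)R\ge mn/(2^{20}r)$. Suppose instead that $R\le ku/512$.

**The instances.** Identify $[w]\times[u]\times\mathbb F_2$ with a subset of $[n]$, and let every function fix all other points. Form $k$ gadgets of $r+1$ consecutive tables, and set the remaining tables to the identity. Number the tables of gadget $g$ by *levels* $1,\dots,r+1$, in the order in which they are applied.

- Level $i\le r$ is specified by $F_{g,i}:[w]\times[u]\to[u]$. It maps $(x,y,c)$ to $(x,F_{g,i}(x,y),c)$.
- Level $r+1$ is specified by $\alpha_g:[w]\times[u]\to\mathbb F_2$. It maps $(x,y,c)$ to $(x,1,c+\alpha_g(x,y))$.

Put $\beta_{g,0}(x)=1$ and $\beta_{g,i}(x)=F_{g,i}(x,\beta_{g,i-1}(x))$. We use the $w$ queries $(x,1,0)$. The last coordinate of the answer is
$$o(x)=\sum_{g=1}^k\alpha_g\big(x,\beta_{g,r}(x)\big).$$

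Lemma A.1 gives a box in which the set for each table has deficiency at most $M$. Apply Lemma A.3 at level 1 of every gadget, obtaining exceptional sets $J_{g,1}$.

**The first $r-1$ hops.** Before hop $i$ we maintain a box with three properties:

- The tables below level $i$ are fixed.
- The set for $F_{g,i}$ is spread outside a set $J_{g,i}$.
- The results of all earlier hops are constant for all $w$ queries.

Call a pair $(g,x)$ *live* if $(x,\beta_{g,j-1}(x))\notin J_{g,j}$ for all $j\le i$, and *dead* otherwise.

The third property determines which lists hop $i$ extends, and by how many entries. For a list extended by $j$ entries, take the records of the $j$ best unlisted predecessors in tables above level $i$, or all of them if there are fewer. Call the collection of these records, over all lists, heads and queries, the *report* of hop $i$. Once the tables up to level $i$ are fixed, the report determines the results of the hop.

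The report has at most $2^{\lambda_i}$ values, where $\lambda_i$ is $4pd/h$ times the number of hard reads in hop $i$ over all $w$ queries. The sum of all $\lambda_i$, together with the length of the soft-read results, is at most $4wR$.

For $i<r$, proceed in three steps.

1. Fix the most frequent report. By (P1) we still have a box, and only sets above level $i$ shrink. Their total deficiency grows by at most $\lambda_i$.
2. Apply Lemma A.3 at level $i+1$ of every gadget, obtaining $J_{g,i+1}$.
3. Fix each $F_{g,i}$ so that at most $2^{1/4}|J_{g,i+1}|/u$ live pairs of gadget $g$ die. This is possible because, by spreadness, a uniform choice meets the bound in expectation.

These steps restore the three properties. At most $4kM$ pairs are dead at level 1. The deficiencies used in step 2, over all hops and gadgets, sum to at most $krM+4wR$. So before hop $r$, the number of dead pairs is at most
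$$4kM+\frac5u(krM+4wR)\le kw\Big(\frac1{16}+\frac5{4096}+\frac{20}{512}\Big)<\frac{kw}4 .$$

**The last hop and the soft reads.** Fix the most frequent joint value of the report of hop $r$ and the total contribution of the level-$(r+1)$ tables to each soft read. This leaves a set $\mathcal A\subseteq\mathbb F_2^{kwu}$ of tuples $\alpha=(\alpha_g)_g$, which need not be a box. Its deficiency is at most
$$kM+4wR\le kwu/32 .$$
For every choice of the tables $F_{g,r}$ from their spread sets, all read results are constant as $\alpha$ ranges over $\mathcal A$. By (P3), the vector $o\in\mathbb F_2^w$ then takes at most $b$ values.

**Counting the answers.** Choose $\alpha,\alpha'\in\mathcal A$ and all tables $F_{g,r}$ independently and uniformly. By the preceding paragraph, $\alpha$ and $\alpha'$ give the same vector $o$ with probability at least $1/b$. We now bound this probability from above.

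Put $\delta=\alpha+\alpha'$. Call $(g,x)$ *mixed* if the row $\delta_g(x,\cdot)$ has between $u/4$ and $3u/4$ ones. By Hoeffding's inequality, the fraction of strings in $\mathbb F_2^{kwu}$ with at least $kw/2$ unmixed rows is at most
$$2^{kw}(2e^{-u/8})^{kw/2}\le2^{-kwu/16},$$
using $u\ge64$. So $\delta$ is such a string with probability at most $2^{-kwu/32}\le2^{-2w}$.

Otherwise, at least $kw/4$ pairs are both mixed and live, and some gadget $g$ contains at least $w/4$ of them. Condition on $\delta$ and on $F_{g',r}$ for $g'\ne g$. For each of these pairs, equality of the answers confines $\beta_{g,r}(x)$ to a set of at most $3u/4$ values. By spreadness, this happens for all of them with probability at most
$$\big(\tfrac34\cdot2^{1/4}\big)^{w/4}\le2^{-w/25}.$$
Therefore $1/b\le2^{1-w/25}$. This gives $M\ge w/25-1>M$, a contradiction. ∎

### B.3 Proof of Theorem 4.1

**Finding the subgroup.** Put $K_G=10n|G|^22^{|G|}$ and $k=5n|G|R$. If $b\ge|G|$, take $H=G$. Assume from now on that $b<|G|$.

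Apply Lemma A.1 with $\mathcal F_i=G$. Choose $g_i\in A_i$, and put $\pi_i=g_1\cdots g_i$ with $\pi_0=1$. The substitution $\tilde f_i=\pi_{i-1}f_i\pi_i^{-1}$ satisfies
$$f_1\cdots f_m=\tilde f_1\cdots\tilde f_m\,\pi_m .$$
It maps $A_i$ to a set $\tilde A_i$ containing the identity. One set $A$ occurs as $\tilde A_i$ for at least $m/2^{|G|}\ge2k|G|$ indices. Let $H=\langle A\rangle$. Since $|H|\ge|A|\ge|G|/a$, we have $a\ge[G:H]$.

**Bounding the post-attention states.** Divide $2k|G|$ of these indices, in increasing order, into $2k$ runs of length $|G|$. Set $f_i=g_i$ at every other index. Since $1\in A$, every element of $H$ is a product of exactly $|G|$ elements of $A$. For each run and each element of $H$, fix one assignment to the run with that product.

Give the odd runs to one player and the even runs to the other. Their inputs are now $y,z\in H^k$, and the composition is $(y\bullet z)\pi_m$.

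Apply (P2) to every query and each of the at most $b$ states $\tau$. Some transcript gives a rectangle of density
$$\mu\ge2^{-8nbR}>|H|^24^{-k}.$$
On this rectangle the composition is determined by the true state, so it takes at most $b$ values. By Lemma A.2(2), applied to $H$, it takes at least $|H'|$ values. This proves part 1.

**The construction.** Fix representatives for the right cosets of $H$ in $G$, and for the cosets of $H'$ in $H$. Let the identity represent $H$ and $H'$. Let $\sigma_i$ represent $Hf_1\cdots f_i$, and put $c_i=\sigma_{i-1}f_i\sigma_i^{-1}\in H$. Let $\xi_i$ represent $H'c_1\cdots c_i$, and put $e_i=c_1\cdots c_i\,\xi_i^{-1}\in H'$. Then
$$f_1\cdots f_i=e_i\,\xi_i\,\sigma_i,\qquad e_i=e_{i-1}\,\xi_{i-1}\,c_i\,\xi_i^{-1}.\tag{2}$$

The pre-attention layer holds $\sigma_{i-1}$ and buffers table $i$. A permutation is determined by its first $n-1$ entries, so at entry $n-1$ the layer outputs a one-hot encoding of $c_i$. These coordinates are zero at all other positions. At entry $n$, it clears the buffer and keeps only $\sigma_i$. It passes on the position throughout, and outputs $\sigma_m(x)$ at the query.

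One attention head with zero queries averages the one-hot coordinates and writes the result into unused coordinates. With $p=O(\log N)$, the average and the position determine exactly how often each element of $H$ has occurred. Since $H/H'$ is abelian, these counts determine $\xi_i$.

At entry $n-1$ of table $i$, the post-attention layer also sees $c_i$ through the residual connection, and hence knows $\xi_{i-1}$. It updates its state from $e_{i-1}$ to $e_i$ by (2). At the query it outputs $e_m\xi_m\sigma_m(x)$.

The boundary states are $\sigma_i$ and $e_i$, so $a\le[G:H]$ and $b\le|H'|$. The width is $O(|G|+n)$ and $\ell=1$, so $R=O_G(\log m)$. ∎

### B.4 Proof of Theorem 4.2

Call a word $s_1^{\pm1}\cdots s_j^{\pm1}$ over a set $S$ *balanced* if every letter of $S$ has total exponent zero.

**Lemma B.1.** *Let $B\subseteq S_n$ be nonempty and let $S=BB^{-1}$. The set $W$ of permutations represented by balanced words over $S$ of length at most $2n^3$ satisfies $|W|\ge|B|/2^{n-1}$.*

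*Proof.* Let $S^{(j)}$ consist of the elements of $S$ that fix $1,\dots,j-1$, and let $H_j=\langle S^{(j)}\rangle$. For $j\in[n]$, let $O_j$ and $O_j'$ be the orbits of $j$ under $H_j$ and $H_j'$. We prove three inequalities, which together give the lemma.

*First, $|B|\le\prod_j|O_j|$.* Specify $f\in B$ by $f^{-1}(1),f^{-1}(2),\dots$ in order. Given the first $j-1$ values, fix some $f_0\in B$ that has them. Any $f\in B$ with these values satisfies $f_0f^{-1}\in S^{(j)}$. Hence $f^{-1}(j)\in f_0^{-1}(O_j)$, which leaves at most $|O_j|$ choices.

*Second, $|W|\ge\prod_j|O_j'|$.* Fix $j$. Let $E_l$ be the set of elements $v[s,s']v^{-1}$, where $s,s'\in S^{(j)}$ and $v$ is a product of at most $l$ elements of $S^{(j)}$. This set is closed under inverses. Let $\mathcal O_l$ be the partition of $[n]$ into orbits of $\langle E_l\rangle$. These partitions coarsen as $l$ grows, so $\mathcal O_l=\mathcal O_{l+1}$ for some $0\le l\le n-1$.

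For $s\in S^{(j)}$ we have $sE_ls^{-1}\subseteq E_{l+1}$. So $s\mathcal O_l$ refines $\mathcal O_l$, and equals it because both have the same number of parts. Thus $H_j$ permutes the parts. Commutators of its generators fix every part, so the induced group is abelian and $H_j'$ fixes every part. Since $E_l\subseteq H_j'$, the parts are exactly the orbits of $H_j'$.

Each point of $O_j'$ is therefore the image of $j$ under a product of at most $n-1$ elements of $E_l$. Such a product is a balanced word of length at most $(n-1)(2l+4)\le2n^2$. Choose one for each point, and call the resulting set $U_j$.

The products $u_1\cdots u_n$ with $u_j\in U_j$ lie in $W$. They are distinct: the image of 1 determines $u_1$, then the image of 2 determines $u_2$, and so on.

*Third, $\prod_j|O_j|/|O_j'|\le2^{n-1}$.* The orbit $O_j$ splits into $k_j=|O_j|/|O_j'|$ orbits of $H_j'$. The group $H_j$ acts on them as a transitive abelian group, so an element that fixes one of them fixes all. The subgroup $H_{j+1}\le H_j$ fixes $j$, and hence fixes each of these $k_j$ sets. So $H_{j+1}$ has at least $k_j-1$ more orbits on $[n]$ than $H_j$. It follows that $\sum_j(k_j-1)\le n-1$, and $k_j\le2^{k_j-1}$ gives the inequality. ∎

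We now prove the theorem.

**Fixing the hard reads.** Apply Lemma A.1 with $\mathcal F_i=G$. In an $r$-hop block, the hard reads depend neither on $\tau$ nor on the soft reads. Fix their most frequent results over all $n$ queries. By (P1), this leaves a box $\prod_iB_i$ with $B_i\subseteq A_i$ and
$$\prod_i|A_i|/|B_i|\le2^{4nR}.$$

**A table with little growth.** Let $\phi_i(f)$ be the contribution of table $i$ to the soft reads of all $n$ queries when $f_i=f$. It lies in an additive group $\Gamma$ of fixed-point vectors. Define
$$P_i=\Big\{\Big(\sum_{j\le i}\phi_j(f_j),\ f_1\cdots f_i\Big):f_j\in B_j\Big\}\subseteq\Gamma\times G,\qquad P_0=\{(0,1)\}.$$
At most $b$ elements of $P_i$ share a first coordinate. To see this, complete the corresponding inputs with the same later tables and apply (P3).

The sizes $|P_i|$ are nondecreasing, and $|P_m|\le2^{4nR}|G|\le2^{5nR}$. Hence
$$\prod_{i=1}^m\frac{|A_i|}{|B_i|}\cdot\frac{|P_i|}{|P_{i-1}|}\le2^{9nR},$$
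and every fraction in the product is at least 1. Put $\eta=9nR/m\le1/(8n^3)$. Since $2^\eta\le1+\eta$, some index $i$ satisfies both
$$|B_i|\ge\frac{|G|}{(1+\eta)a}\qquad\text{and}\qquad|P_i|\le(1+\eta)|P_{i-1}|.$$

**Almost invariance.** Put $P=P_{i-1}$. For $\zeta\in\Gamma\times G$, let $\|\zeta\|=|P\zeta\setminus P|/|P|$. Then $\|\zeta^{-1}\|=\|\zeta\|$ and $\|\zeta\zeta'\|\le\|\zeta\|+\|\zeta'\|$.

For $f\in B_i$, write $\hat f=(\phi_i(f),f)$. Each translate $P\hat f$ lies in $P_i$. So for $f,g\in B_i$,
$$\|\hat f\hat g^{-1}\|=|P\hat f\setminus P\hat g|/|P|\le\eta .$$
Every $s\in B_iB_i^{-1}$ therefore has a lift $\hat s\in\Gamma\times G$ with $\|\hat s\|\le\eta$. Fix one lift for each $s$.

Let $W$ be the set given by Lemma B.1 for $B_i$. When a balanced word is lifted letter by letter, its $\Gamma$-coordinates cancel. Thus $\|(0,g)\|\le2n^3\eta\le1/4$ for every $g\in W$.

By averaging, some $\zeta\in P$ satisfies $\zeta\cdot(0,g)\in P$ for at least $3|W|/4$ elements $g\in W$. These elements of $P$ share a first coordinate, so
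$$b\ge\frac34|W|\ge\frac34\cdot\frac{|G|}{(1+\eta)\,a\,2^{n-1}}\ge\frac{|G|}{a\,2^n}.$$
This is $M\ge\log|G|-n$. For unrestricted functions, take $G=S_n$ and use $n!\ge(n/e)^n$. ∎
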